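# Towards the Limits of Unbiased Recombination in the (2:2)-EA on LeadingOnes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (2:2)-EA keeps two solutions and lets each offspring compete with its own parent. It was introduced to test whether particular recombination operators help on the LeadingOnes problem. In this paper, we ask how much the best possible operators can help. We allow all adaptive strategies that are *unbiased*, i.e., symmetric in bit positions and bit values, and show that the answer depends on how fitness ties are broken. The optimal expected runtime is $\Theta(n^2)$ if the parent wins ties, as in the original definition. It is $\Theta(n^{5/3})$ if the offspring wins ties, and $\Theta(n^{3/2})$ if a tie may be decided using the outcome of the other comparison. With (2+1) or (2+2) truncation selection and the best tie rule, the optimum over unbiased strategies is $\Theta(n^{5/3})$. This last result improves the known $O(n^{5/3}\log^{2/3}n)$ bound for (2+1) algorithms and provides a matching lower bound.

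## 1 Introduction

Evolutionary algorithms (EAs) generate solutions by *mutation* and *recombination*, and keep some of them by *selection*. A recombination operator can see where two solutions agree and where they differ, which a mutation operator cannot. Whether this information survives from one generation to the next is decided by selection.

To study recombination in a minimal setting, Yu, Qian and Zhou [9] introduced the (2:2)-EA. It has two solutions, a strategy M&R that turns them into two offspring, and *direct offspring selection*, in which each offspring competes only with its own parent and loses ties. Using their Markov Chain Switching Theorem, they compared several strategies with mutation on the LeadingOnes problem [9, 10]. These comparisons leave open how fast the best strategy is.

Related results point in two directions. On the negative side, $\Omega(n^2)$ evaluations are needed on LeadingOnes by every algorithm using only unbiased mutation [7], and by every elitist (1+1) algorithm when the target string and the order of the bits are unknown [5]. The $(1+(\lambda,\lambda))$ GA with standard parameters is also quadratic [1]. On the positive side, Doerr et al. [4] achieved $O(n\log n)$ with binary unbiased operators, in a model that does not limit the number of stored solutions. For a population of two, Cerf and Lengler [3] showed that breaking ties in favor of diversity gains a constant factor. Lengler and Offermann [8] then designed the (2+1)-DEGA, which needs $O(n^{5/3}\log^{2/3}n)$ evaluations. Theirs is the closest result to ours, and the best bound we know for an unbiased elitist EA with two solutions. Models that limit both memory and arity were proposed in [2], but we know of no tight bound for LeadingOnes in such a model with recombination.

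A lower bound is difficult because a strategy need not treat both solutions as candidates for the optimum. It may use one of them to record which positions of the other are already correct. Thus the analysis has to cover every way of keeping such a record.

In this paper, we determine the order of the optimal runtime over all unbiased strategies. With the tie rule of [9], no unbiased recombination gains more than a constant factor over mutation. Letting the offspring win ties lowers the exponent from $2$ to $5/3$, and deciding the two ties jointly lowers it to $3/2$. For truncation selection with two parents and at most two offspring, the optimal exponent is $5/3$ even when ties are decided jointly. So the DEGA is optimal in that class up to a factor $O(\log^{2/3}n)$, which we remove. Moreover, direct offspring selection, which was introduced to simplify the analysis, can be polynomially faster than keeping the two best solutions.

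Section 2 sets up the model. Section 3 states the main theorem and develops the tools, Section 4 proves the individual bounds, and Section 5 concludes.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, and let $LO(s)$ be the number of leading ones of $s\in\{0,1\}^n$. The population at time $t$ is a pair $\xi_t=(s_1,s_2)$, and $\xi_0$ is uniformly random. Generation $t$ creates two offspring and selects $\xi_{t+1}$. Let $\tau$ be the first time at which the population contains $1^n$. The runtime is measured by the *expected first hitting time* (EFHT) $\mathbb E[\tau]$.

A population divides the positions into two *classes*: the set $A$ where $s_1$ and $s_2$ agree, and the set $D$ where they differ. The offspring of $s_i$ is obtained by flipping a set $F_i$ of positions in $s_i$. The *type* of a position says which of $F_1,F_2$ contain it. A *pattern* gives the number of positions of each of the four types in each class.

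**Definition 1 (Unbiased Strategy).** *In every generation, an unbiased strategy chooses a pattern, possibly at random. The types are then assigned uniformly at random subject to this pattern. The choice may depend on $n$ and on the history, which consists of the initial Hamming distance, all earlier patterns, fitness values and selection decisions, and the strategy's own coin tosses.*

An *automorphism* permutes the positions and flips a fixed set of them. Definition 1 covers every operator from pairs to pairs whose output distribution commutes with automorphisms, which is the symmetry required in [7]. Indeed, such an operator is uniform given its pattern, and the law of its pattern depends only on $|D|$. The history and the pattern determine all Hamming distances between the parents and offspring.

We consider four selection schemes. In the first three, each offspring replaces its own parent if it is fitter, and is discarded if it is less fit.

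- **Parent rule.** The parent wins every tie. This is the rule of [9].
- **Local rule.** Using the history and the pattern, but before evaluating the offspring, the strategy decides for each comparison who would win a tie. This includes letting the offspring always win.
- **Joint rule.** The strategy decides the ties after also seeing the fitness of both offspring.
- **Truncation.** Two best solutions among the four survive, with ties decided as in the joint rule.

A (2+1) algorithm is the special case of truncation in which the second offspring is an unused copy of a worst parent. We identify the parent of an offspring by its index, as in [10]. The assignment by Hamming distance in [9] is an unbiased relabeling, so our lower bounds cover it too.

Some restriction such as Definition 1 is necessary, since an arbitrary operator could output $1^n$. The four strategies of [9] inspect bit values and so fall outside it, but they need $\Omega(n^2)$ generations for a simple reason. On average $n/4$ positions start with two zeros, each of them needs an accepted mutation, and the expected number of accepted mutations per generation is at most $2/n$.

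We write $a_t\le b_t$ for the two fitness values, and $x,y$ for solutions with $LO(x)=a_t$ and $LO(y)=b_t$. The index $t$ is dropped when it is clear. Under all four schemes, $a_t$ and $b_t$ never decrease, and an offspring fitter than both parents survives. Also,

$$\text{if } a_t<b_t,\text{ then } a_{t+1}>a_t \iff \text{position } a_t+1 \text{ changes class in generation } t. \tag{1}$$

Let $t_\ell$ be the first time with $b_t\ge\ell$. Level $\ell$ is *visited* if $b_{t_\ell}=\ell$, and its generations are those with $b_t=\ell$.

We use the Chernoff bound $P(X\le\mu/2)\le e^{-\mu/8}$ for a hypergeometric variable $X$ with mean $\mu$ [6, Theorems 2.1 and 2.10].

## 3 Tie-Breaking Theorem

**Theorem 1 (Tie-Breaking Theorem).** *On the LeadingOnes problem of size $n$, the infimum of the EFHT over all unbiased strategies is as follows.*

| Selection scheme | Optimal EFHT |
|---|---|
| Parent rule | $\Theta(n^2)$ |
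| Local rule | $\Theta(n^{5/3})$ |
| Joint rule | $\Theta(n^{3/2})$ |
| Truncation | $\Theta(n^{5/3})$ |

*The second bound is attained with the offspring winning every tie, and the fourth with one offspring per generation. The lower bounds hold for every initial distribution that is invariant under automorphisms.*

We first explain the mechanism. Progress is fast only if the two classes nearly separate the optimized positions $[b]$ from the others, since many bits of one class can then be flipped safely. Each improvement enlarges $[b]$, so the separation must be repaired all the time. The selection scheme determines how much damage an attempt at improvement or repair does to it.

We measure the separation by

$$d(\xi,\ell)=\min\{|A\triangle[\ell]|,\ |D\triangle[\ell]|\},\qquad \Phi_t=d(\xi_t,b_t).$$

Let $I$ be the set of integers in $[n/3,2n/3]$. Since $d$ is a distance between bipartitions of $[n]$, the triangle inequality gives

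$$|d(\xi,\ell)-d(\xi,\ell')|\le|\ell-\ell'|,\qquad\text{and}\qquad |\ell-\ell'|\le d(\xi,\ell)+d(\xi,\ell')\ \text{ if }\ell,\ell'\in I. \tag{2}$$

The lemmas of this section hold for all four schemes. We assume that $n$ is large and that $T=\mathbb E[\tau]$ is finite. All implied constants are absolute. A nonnegative quantity whose conditional expectation is at most $c$ in every generation has expected total at most $cT$. Lemmas 1 and 3 use the familiar symmetry of the positions that have not yet affected the fitness; see, e.g., [3].

**Lemma 1.** *The expected number of visited levels in $I$ is at least $n/13$.*

*Proof.* Fix $\ell\in I$, and consider the run up to the creation of the two strings that first reach fitness at least $\ell$ between them. These are two offspring or the two initial solutions. All earlier fitness values are below $\ell$. Hence flipping position $\ell+1$ or $\ell+2$ in every string preserves the probability of this part of the run.

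Each of the two strings therefore has ones at both positions with probability $1/4$. So level $\ell$ or $\ell+1$ is visited with probability at least $1/2$. The set $I$ contains at least $n/6-1$ disjoint pairs of consecutive levels. □

**Lemma 2.** *Condition on the run up to a time $t<\tau$. Suppose that $h$ positions of $[b]$ lie in the class of position $b+1$. Then the expected number of further generations until $b$ increases is at least $h/12$.*

*Proof.* Let $H$ consist of these $h$ positions and $b+1$. For a permutation $\pi$ of $H$, let
$$f_\pi(s)=LO\big(y\oplus\pi(s\oplus y)\big),$$
where $\pi$ moves the bit at position $i$ to position $\pi(i)$. As $H$ lies in one class, the automorphism $s\mapsto y\oplus\pi(s\oplus y)$ fixes both $x$ and $y$. So the waiting time has the same law if the run is continued with $f_\pi$ in place of $LO$.

Fix all random choices from time $t$ on, and put $k=\lfloor h/6\rfloor$. Stop after $2k$ evaluations, or at the first value above $b$. Call $\pi$ *good* if such a value is found. It suffices to show that at most half of all $\pi$ are good, since the expected waiting time is then at least $(k+1)/2\ge h/12$.

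Suppose an evaluated string $s$ differs from $y$ on the set $F$. If $F\cap H\ne\emptyset$, we say that it *exposes* the position $i\in F\cap H$ with the least $\pi(i)$. The number $\min\{f_\pi(s),b+1\}$ is determined by $F$ and this least value. Moreover, $f_\pi(s)>b$ requires that $\pi^{-1}(b+1)$ is exposed. Each run exposes at most $2k$ positions.

Let $\pi$ be good, let $i=\pi^{-1}(b+1)$, and let $j\in H$ be a position not exposed under $\pi$. Obtain $\pi'$ by exchanging the values of $\pi$ at $i$ and $j$. This lowers the value at $i$ and raises the value at $j$.

Consider a string evaluated in both runs. If it exposes $i$ under $\pi$, it does so under $\pi'$. If it does not expose $i$ under $\pi'$, then it exposes the same position with the same value in both runs, or nothing in both, and so receives the same fitness. The two runs thus agree until $i$ is exposed under $\pi'$, and this does happen.

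The map $(\pi,j)\mapsto(\pi',i)$ is injective, because $j=\pi'^{-1}(b+1)$. Therefore
$$\#\{\text{good }\pi\}\cdot(h+1-2k)\le (h+1)!\cdot 2k,$$
and $2k/(h+1-2k)\le1/2$. □

**Lemma 3.** *For every $r>0$, the expected number of visited levels $\ell\in I$ with $\Phi_{t_\ell}>r$ is at most $60T/r$.*

*Proof.* Condition on $\ell\in I$ being visited, and let $h$ be as in Lemma 2 at time $t_\ell$. If both newly created strings have fitness $\ell$, then both survive, and $h=\ell\ge\Phi_{t_\ell}/5$.

Otherwise $y$ is the only string so far with fitness at least $\ell$. For each class $C$, put $p_C=|C\cap[\ell]|$ and $q_C=|C\setminus[\ell]|$. Let $\pi$ exchange $\ell+1$ with another position beyond $\ell$, and apply $s\mapsto y\oplus\pi(s\oplus y)$ to all strings of the run. This is an involution on such runs. It preserves all fitness values, the probability of the run, and the four numbers $p_C,q_C$. Given these numbers, position $\ell+1$ thus lies in $C$ with probability $q_C/(n-\ell)$.

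Name the classes $C,C'$ so that $p_C\ge p_{C'}$. Then $p_C\ge n/6$, and the conditional expectation of $h$ is
$$\frac{p_Cq_C+p_{C'}q_{C'}}{n-\ell}\ \ge\ \max\{p_{C'},\,q_C/4\}\ \ge\ \frac{p_{C'}+q_C}{5}\ \ge\ \frac{\Phi_{t_\ell}}5.$$
By Lemma 2, the sum of $\Phi_{t_\ell}$ over the visited levels in $I$ has expectation at most $60T$. □

Next we show that moving many positions between the classes almost always damages a good separation. Let $S_t$ be the smaller of $D_t\triangle D_{t+1}$ and its complement, taking the former if their sizes are equal. Fix a parameter $M$ with $\sqrt n\le M\le n/1024$, and define the *deficit*
$$Z_t(\ell)=\Big(\min\{d(\xi_t,\ell)+|S_t|/2,\,M\}-\min\{d(\xi_{t+1},\ell),\,M\}\Big)^+.$$
It is at most $M$, and it vanishes if the population does not change. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Lemma 4.** *Condition on the run up to time $t$ and on the pattern of generation $t$. Let $\ell\in I$, $d=d(\xi_t,\ell)$ and $Z=Z_t(\ell)$.*

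*(a) If $d>8M$, then $\mathbb E[Z]=O(n^{-2})$.*

*If $d\le8M$, let $K$ be the class with $|K\triangle[\ell]|=d$. Then both classes have more than $n/4+1$ positions, and the following hold.*

*(b) $\mathbb E[Z]=O(M/n)$.*

*(c) For every position $i$ and every $\sigma\ge1$, we have $\mathbb E[Z;\,i\in S_t]=O(1/n)$ and $P(i\in S_t,\ |S_t|<\sigma)=O(\sigma/n)$.*

*(d) If $\ell=b_t$ and $\ell+1\in K$, then $\mathbb E[1+Z;\ b_{t+1}>b_t]=O(1/n)$.*

*Proof.* The new population is one of the six pairs of parents and offspring. For a fixed pair, let $W$ be the set where its strings differ. The sets $W$, $W\triangle D$ and their complements are all uniformly random subject to prescribed intersection sizes with $A$ and $D$. We treat each pair separately and add the bounds, so it does not matter how the pair is selected.

**(a)** Let $W'$ be $W$ or its complement, and let it contain a fraction $\varphi_C$ of class $C$. With $p_C,q_C$ as above, $|W'\triangle[\ell]|$ is a sum of four hypergeometric variables whose means add up to
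$$\sum_C\big(\varphi_Cq_C+(1-\varphi_C)p_C\big)\ge\sum_C\min\{p_C,q_C\}=\min\{\ell,\,n-\ell,\,d\}\ge8M.$$
One of them has mean at least $2M$, so $P(|W'\triangle[\ell]|<M)\le e^{-M/4}$. Hence $\mathbb E[Z]\le12Me^{-M/4}=O(n^{-2})$.

**(b)** Both classes have at least $n/3-8M>n/4+1$ positions. Put $B=K\triangle[\ell]$. Its density in either class is at most $\rho=32M/n\le1/32$, even after one position is removed from the class.

For a fixed pair, let $S$ be the smaller of $W\triangle D$ and its complement. Its size $m\le n/2$ is fixed by the pattern. The classes of this pair are $K\triangle S$ and its complement. Their distances from $[\ell]$ are $d+m-2|S\cap B|$ and at least $n/2-d\ge M$, respectively. So if this pair is selected,
$$Z\le Z^*:=\big(2|S\cap B|-m/2\big)^+.$$
Let $k=\lfloor m/4\rfloor+1$. Then $Z^*\le8k$, and $Z^*>0$ requires $|S\cap B|\ge k$. By a union bound, this has probability at most $\binom mk\rho^k\le(16\rho)^k$. Thus $\mathbb E[Z^*]\le8k(16\rho)^k\le128\rho$.

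**(c)** We have $P(i\in S)\le4m/n\le16k/n$, and the first inequality gives the second claim. Given $i\in S$, at least $k-1$ other elements of $S$ lie in $B$ with probability at most $2^m\rho^{k-1}\le16\cdot2^{1-k}$. Hence
$$\mathbb E[Z^*;\,i\in S]\le8k\cdot\frac{16k}{n}\cdot16\cdot2^{1-k}=O(1/n).$$

**(d)** Let $H=K\cap[\ell+1]$. Then $|H|\ge n/4$ and $H\cap B=\{\ell+1\}$. Condition on the types outside $H$, so that the types in $H$ are in uniformly random order. An offspring fitter than $y$ must differ from $y$ within $H$ exactly at $\ell+1$. So $b$ increases with conditional probability at most $2/|H|\le8/n$.

Define $Z^\circ$ like $Z^*$, with $B\setminus H$ in place of $B$. It is fixed by the conditioning, and $Z^\circ\le Z^*\le Z^\circ+2$. The expectation in (d) is therefore at most $\frac8n(3+6\cdot128\rho)=O(1/n)$. □

Now fix also $\sigma$ with $1\le\sigma\le M$. Let $j_t=\ell+1$, where $\ell$ is the last visited level before $b_t$, and let $j_t=1$ if there is none. When $b_t\in I$ and $\Phi_t\le8M$, let $K_t$ be the class $K$ of Lemma 4 for level $b_t$. We call generation $t$

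- *central* if $b_t\in I$;
- *sorted* if it is central and $\Phi_t\le M/2$;
- *plain* if it is sorted, fewer than $\sigma$ positions change class, none of $a_t+1$, $b_t+1$, $j_t$ changes class, and $b_{t+1}=b_t$ in case $b_t+1\in K_t$.

A visited level in $I$ is *plain* if all its generations are plain. Let $\Lambda$ be the expected sum of $Z_t(b_t)$ over the central generations, and put
$$R=\frac TM+\frac{n+\Lambda}{\sigma}+\frac{\sigma T}{n}.$$

**Lemma 5.** *The expected number of sorted generations that are not plain is $O(R)$. So is the expected number of visited levels in $I$ that are not plain.*

*Proof.* Let $V_t=\min\{\Phi_t,M\}$. For central $t$, put
$$G_t=V_{t+1}-V_t+Z_t(b_t)+b_{t+1}-b_t.$$
By Eq. 2 and the definition of the deficit,
$$G_t\ge\min\{\Phi_t+|S_t|/2,\,M\}-V_t\ge0.$$
The central generations form an interval, so $\mathbb E[\sum G_t]\le M+\Lambda+n$. A sorted generation with $|S_t|\ge\sigma$ has $G_t\ge\sigma/2$. The expected number of these is thus $O((n+\Lambda)/\sigma)$.

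In a central generation, position 1 lies in $D$ exactly when $a=0$. So it changes class in at most one central generation. In every other central generation,
$$S_t=D_t\triangle D_{t+1}\qquad\text{or}\qquad1\in S_t. \tag{3}$$
Consider a sorted generation that satisfies Eq. 3, has $|S_t|<\sigma$, and is not plain. Either $S_t$ meets $\{1,a_t+1,b_t+1,j_t\}$, or $b$ increases while $b_t+1\in K_t$. By Lemma 4(c) and (d), the expected number of such generations is $O(\sigma T/n)$. This proves the first claim.

It remains to count the visited levels $\ell\in I$ that have an unsorted generation. Those with $\Phi_{t_\ell}>M/4$ have expected number $O(T/M)$ by Lemma 3. In each of the others, $V$ rises by at least $M/4$, so its generations contribute at least $M/4\ge\sigma/4$ to $\sum G_t$. □

## 4 Analysis of LeadingOnes Problem

### 4.1 The Strategies

One-bit mutation increases $b$ with probability at least $1/n$ in each generation, which gives the upper bound for the parent rule. For the other schemes we use three unbiased strategies. Let $\gamma=n^{-2/3}$.

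When $a=b$, all three strategies apply **common-bit mutation**. They flip one uniformly chosen position of $A$ in $s_1$ and leave $s_2$ unchanged. The result replaces $s_1$ unless it is less fit. When $a<b$, they act as follows.

- **M&R-L** (local rule). Exchange the bits of $x$ and $y$ at each position independently with probability $\gamma$. The offspring win ties.
- **M&R-T** (truncation). Create only the offspring of $x$ from M&R-L. It replaces $x$ if it is strictly fitter than $x$.
- **M&R-J** (joint rule). Make one of the following moves, each with probability $1/3$.
  - *Copy.* Flip one uniformly chosen position of $D$ in $y$, and leave $x$ unchanged. The offspring win ties.
  - *Probe.* Choose a position uniformly from $[n]$. If it lies in $A$, flip it in both solutions. The offspring win ties.
  - *Leap.* Choose each position of $A$ independently with probability $n^{-1/2}$, and flip the chosen positions in both solutions. The offspring of $y$ wins a tie. The offspring of $x$ wins a tie exactly when the offspring of $y$ survives.

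M&R-L and M&R-T follow the DEGA [8], to which we owe both sparse recombination and the view of common zeros as blocking bits. The main new ingredient in their analysis is a second-moment argument, which avoids the logarithmic factor. Recording a set of positions by the agreement of two strings goes back to [4].

### 4.2 Analysis

Propositions 1 and 2 give the remaining upper bounds of Theorem 1, and Propositions 3–5 give its lower bounds.

**Proposition 1.** *With M&R-L or M&R-T, we have $\mathbb E[\tau]=O(n^{5/3})$.*

*Proof.* If $a<b$, exchanging position $a+1$ increases $a$. So the expected number of generations with $a<b$ is at most $n/\gamma$.

Call level $\ell$ *blocked* if at some time $b=\ell$ and $\ell+1\in A$. A generation with $a=b$ belongs to a blocked level, and ends that level with probability at least $1/n$. If $N$ is the number of blocked levels, then
$$\mathbb E[\tau]\le n/\gamma+n\,\mathbb E[N]. \tag{4}$$

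**a) Moves from $D$ to $A$.** These occur only in a *loss*, i.e., a recombination in which $x$ is replaced and $y$ is kept. Under M&R-L, a loss occurs exactly when a position of $D\cap[b]$ is exchanged. Under M&R-T, it occurs exactly when $a+1$ is exchanged. Each loss increases $|A\cap[b]|$, which never decreases, so there are at most $n$ losses.

Whether a loss occurs is independent of the exchanges beyond $b$. Hence position $n$ moves from $D$ to $A$ at most $\gamma n$ times in expectation. The same bound holds for the number of generations $t$ in which position $b_t+1$ does so.

**b) Common bits on arrival.** Fix $0\le\ell\le n-2$. The law of $\xi_{t_\ell}$ is invariant under automorphisms of the positions beyond $\ell$. Indeed, these do not affect fitness values below $\ell$, and an offspring that first reaches fitness at least $\ell$ replaces its parent whatever its later bits are.

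At time $t_\ell$, let $e=|A\setminus[\ell]|$, $\alpha_\ell=P(\ell+1\in A)$ and $\beta_\ell=P(\ell+1\in A,\ n\in A)$. With $m=n-\ell$,
$$\beta_\ell=\frac{\mathbb E[e(e-1)]}{m(m-1)}\ge\frac{\mathbb E[e^2]-\mathbb E[e]}{m^2}\ge\alpha_\ell^2-\frac1m.$$

With probability $\beta_\ell/2$, both solutions have a zero at $\ell+1$, and $n\in A$. Then $b$ remains $\ell$ and both positions remain in $A$ until one of them is mutated. With probability $1/2$ this is position $n$, which then leaves $A$ during level $\ell$. By a), position $n$ leaves $A$ at most $1+\gamma n$ times in expectation. Therefore $\sum_\ell\beta_\ell\le4(1+\gamma n)$, and the Cauchy–Schwarz inequality gives
$$\sum_{\ell\le n-2}\alpha_\ell\le\sqrt{n\,(4+4\gamma n+\ln n)}=O(n^{2/3}).$$

**c) Conclusion.** If $\ell$ is blocked, then $\ell+1$ lies in $A$ at time $t_\ell$ or enters $A$ during level $\ell$. So $\mathbb E[N]\le1+\sum_\ell\alpha_\ell+\gamma n=O(n^{2/3})$, and Eq. 4 completes the proof. □

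**Proposition 2.** *With M&R-J, we have $\mathbb E[\tau]=O(n^{3/2})$.*

*Proof.* After at most $n$ generations in expectation we have $a<b$, with $a$ still equal to $a_0$. From then on $x$ is changed only on $A$, while $a+1\in D$. So $a$ stays equal to $a_0$.

The three moves affect $D$ as follows.

- In a leap, both offspring survive or neither does, so $D$ is unchanged.
- A probe moves the chosen position to $D$ if it lies in $A\cap([b]\setminus[a])$, and otherwise leaves $D$ unchanged.
- A copy moves the chosen position to $A$ if it lies beyond $b$, and otherwise leaves $D$ unchanged.

Thus $D\setminus[b]$ never gains a position, and it loses one with probability at least $|D\setminus[b]|/(3n)$. It is empty after $O(n\log n)$ generations in expectation. From then on $b+1\in A$ always holds.

The integer $\Psi=b+|D\cap[b]|$ never decreases and is at most $2n$. Suppose $a\le\sqrt n$. If $|A\cap[b]|\ge2\sqrt n$, a probe increases $\Psi$ with probability at least $n^{-1/2}$. Otherwise a leap increases it with probability at least
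$$n^{-1/2}(1-n^{-1/2})^{2\sqrt n}\ge n^{-1/2}/16\qquad(n\ge4).$$
So $O(n^{3/2})$ further generations suffice in expectation.

The case $a>\sqrt n$ has probability at most $2^{-\sqrt n}$. In that case, the probes of position $b+1$ alone finish the run in expected time at most $3n^2$. □

For the lower bounds we may assume that $T=\mathbb E[\tau]$ is finite.

**Proposition 3.** *Under the joint rule, every unbiased strategy has $\mathbb E[\tau]=\Omega(n^{3/2})$.*

*Proof.* Take $M=\sqrt n$. By Eq. 2, at any time at most $16M+1$ levels $\ell\in I$ have $d(\xi_t,\ell)\le8M$. By Lemma 4(a) and (b), the conditional expectation of $\sum_{\ell\in I}Z_t(\ell)$ is thus $O(M^2/n)=O(1)$. Hence
$$\mathbb E\Big[\sum_{t<\tau}\sum_{\ell\in I}Z_t(\ell)\Big]=O(T).$$

All but at most $2M+1$ levels in $I$ have $d(\xi_0,\ell)\ge M$. In generation $t$, the value $\min\{d(\xi_t,\ell),M\}$ decreases by at most $Z_t(\ell)$. So if such a level is visited with $\Phi_{t_\ell}\le M/2$, it contributes at least $M/2$ to the double sum.

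The visited levels with $\Phi_{t_\ell}>M/2$ are counted by Lemma 3. With Lemma 1, we obtain $n/13\le2M+1+O(T/M)$. □

For the other schemes, consider the last generation of a plain level. Since $b$ increases, $b+1\notin K_t$. This forces $a<b$, because $a=b$ would give $[b+1]\subseteq A$ and $K_t=A$. With Eq. 1, this generation satisfies
$$a_{t+1}=a_t<b_t<b_{t+1},\qquad\text{and position }b_t+1\text{ does not change class.} \tag{5}$$

**Proposition 4.** *Under the parent rule, every unbiased strategy has $\mathbb E[\tau]=\Omega(n^2)$.*

*Proof.* Take $M=n/1024$. Suppose $a<b$ and the population changes. If $x$ is replaced, then $a$ increases and position $a+1$ changes class. If only $y$ is replaced, then position $b+1$ changes class. In particular Eq. 5 is impossible, so no level is plain.

To bound $\Lambda$, consider a central generation with $\Phi_t\le8M$ that satisfies Eq. 3 and changes the population. If $a<b$, then $S_t$ meets $\{1,a+1,b+1\}$ by the preceding paragraph. If $a=b$, then $b$ increases and $b+1\in K_t$. By Lemma 4(c) and (d), these generations contribute $O(T/n)$ to $\Lambda$.

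The generations with $\Phi_t>8M$ are covered by Lemma 4(a), and the possible exception to Eq. 3 contributes at most $M$. Thus $\Lambda\le M+O(T/n)$.

Lemmas 1 and 5 now give
$$n/13\le c\,(n/\sigma+\sigma T/n)$$
for an absolute constant $c\ge1$. Choosing $\sigma=26c$ yields $T=\Omega(n^2)$. □

**Proposition 5.** *Under the local rule, and under truncation, every unbiased strategy has $\mathbb E[\tau]=\Omega(n^{5/3})$.*

*Proof.* Take $M=n^{2/3}$ and $\sigma=n^{1/3}$. By Lemma 4(a) and (b), $\Lambda=O(TM/n)$, so
$$R=O(Tn^{-2/3}+n^{2/3}).$$
By Lemma 1, it suffices to show that the expected number of visited levels in $I$ is $O(R)$.

**a) Truncation.** When $b$ increases, both survivors have fitness at least $b_t$. This contradicts Eq. 5. So no level is plain, and Lemma 5 gives the claim.

**b) Local rule.** By Lemma 5, it suffices to count the pairs $\ell<\ell'$ of consecutive visited levels that are both plain. Let $u$ and $t$ be their last generations.

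The class $K$ is either $A$ at all times from $u$ to $t$, or $D$ at all these times. Indeed, the sets $K$ of two consecutive sorted generations share at least $n/3-M>\sigma$ positions, and these cannot all change class in a plain generation.

Position $j_t=\ell+1$ lies outside $K_u$ and does not change class between times $u$ and $t$. Hence $j_t$ and $b_t+1$ both lie outside $K_t$. Also $a_t=a_u<\ell$ by Eq. 1. Thus at time $t$,
$$a<j_t\le b,\qquad\text{and } j_t \text{ and } b+1\text{ lie in the same class.} \tag{6}$$

By Eq. 5, the improvement in generation $t$ is made by the offspring of $y$. Since $b+1$ does not change class, the offspring of $x$ survives too, and it does so by winning a tie.

Let $E_t$ be the event that generation $t$ is plain, Eq. 6 holds, the offspring of $y$ is fitter than $y$, and the offspring of $x$ wins a tie. Each pair of consecutive plain levels gives a distinct occurrence of such an event.

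Condition on the run up to time $t$, on the pattern, and on the tie decisions. Under the local rule, the assignment of types is still uniform. Assume that $E_t$ is possible, and let $F_x,F_y$ be the sets flipped in $x$ and $y$. Their sizes are fixed by the conditioning.

If $|F_y|<2\sigma$, then $P(E_t)\le P(b+1\in F_y)\le8\sigma/n$.

If $|F_y|\ge2\sigma$, then $|F_x|>\sigma$, because on $E_t$ the set $F_x\triangle F_y=D_t\triangle D_{t+1}$ has fewer than $\sigma$ elements. Take an assignment in $E_t$ and exchange the types of $j_t$ and $b+1$. By Eq. 6, this map preserves probabilities. After the exchange:

- The offspring of $y$ has a zero at $j_t\le b$, and is discarded.
- The offspring of $x$ still has ones on $[a]$. It survives, since it was already decided that it wins a tie.

So all positions of $F_x$ change class, and the generation is sorted but not plain.

In both cases,
$$P(E_t)\le8\sigma/n+P(\text{generation } t\text{ is sorted and not plain}).$$
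Summing over the generations and applying Lemma 5, the expected number of occurrences is $O(R)$. □

This completes the proof of Theorem 1.

*Remarks.* The exchange in part b) shows where the local and joint rules differ. Flipping many bits in both solutions preserves their difference only if both offspring survive or both are discarded. Under the local rule, the offspring of $x$ must be allowed to win its tie before the fate of the other offspring is known. Each success is then matched by an equally likely failure that damages the separation. The leap of M&R-J discards both offspring in that case.

The (2+1)-DEGA [8, Algorithm 1] starts from a random antipodal pair, uses unbiased operators, and applies truncation with ties decided from fitness values, Hamming distances and coin tosses. Proposition 5 therefore shows that it needs $\Omega(n^{5/3})$ evaluations in expectation for every value of its parameter.

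## 5 Conclusion

We have determined, up to constant factors, how much unbiased recombination can help the (2:2)-EA on LeadingOnes. The largest possible speedup over one-bit mutation is $\Theta(1)$ under the original tie rule, $\Theta(n^{1/3})$ when the offspring win ties, and $\Theta(n^{1/2})$ when the ties are decided jointly. With (2+1) or (2+2) truncation selection, it is $\Theta(n^{1/3})$.

Our lower bounds rely on unbiasedness, and on the fact that two solutions divide the positions into only two classes. They do not cover three or more lineages, or biased operators on instances with an unknown target string and bit order. It would be interesting to know whether the tie rule changes the exponent in these settings too.
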